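# Leave-One-Out Cross-Entropy: The Batch-Size Threshold for Generative Efficiency of Proper Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative classifiers can need far fewer samples than classifiers trained with cross-entropy (CE). Zhan, Zhou and Shen asked whether this advantage can be built into the loss alone, and proposed GenCE, a strictly proper loss that couples the examples of a mini-batch. We determine when any such loss can succeed. Let $n$ be the sample size, $B$ the batch size, and $\Lambda$ a bound on the second moment of the loss relative to its curvature. For regular losses on finite input spaces, the answer is governed by
$$\omega=B\min\{B,\log\Lambda\}/n .$$
If $\omega\to0$, no proper loss is asymptotically more efficient than CE. If $\omega\to\infty$, an explicit loss, strictly proper and convex in the logits, attains the full efficiency of a given generative model when that model is right, and the efficiency of CE when it is wrong. The critical batch size is therefore $\sqrt n$ in general, and $n/\log n$ for losses of polynomial variance. A full-batch variant also improves on CE along every local departure from the generative model, provided the efficiency gap is large enough. GenCE itself gains nothing asymptotically at any batch size.

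## 1 Introduction

A correct generative model extracts information about the decision boundary from the distribution of the inputs. Cross-entropy discards this information, and the resulting loss of efficiency can be arbitrarily large [1, 2]. In exchange, CE is strictly proper: its risk is minimized at the true posterior whatever the input distribution is.

For losses that score one example at a time, this exchange is unavoidable. The gradient of a smooth proper loss is an unbiased estimating function, and the likelihood score is the best such function [3]. Zhan, Zhou and Shen [4] suggested a way around it: let the score of each example depend on the other examples in its batch. They proved that the population form of their loss is strictly proper, and supported its sample efficiency by experiments. This leaves the underlying question open.

> *Can a proper loss that couples the examples in a batch learn as efficiently as a generative classifier? If so, how large must the batch be?*

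We show that it can, and we locate the threshold. The construction weights each example's cross-entropy by a function of the *other* examples. Independence makes every such loss strictly proper. On a finite training set, however, the weights tilt the empirical distribution. A suitable choice tilts it onto the generative maximum-likelihood fit.

**Contributions.**

- Below the threshold, no regular proper batch loss improves on CE (Theorem 1). For GenCE the same holds at every batch size (Corollary 1).
- Above the threshold, an explicit strictly proper loss attains generative efficiency (Theorem 2). With quantized weights, it comes arbitrarily close to linear discriminant analysis on Gaussian data (Corollary 2).
- At the threshold, a strictly proper loss dominates CE in the sense of Stein (Theorem 3).

## 2 Related Work

**Generative and discriminative efficiency.** Efron [1] computed the efficiency of logistic regression relative to discriminant analysis. Later comparisons include [2, 5, 6]. Hybrid objectives [7] and the square loss on logits [8] recover some or all of the generative advantage, but are not proper for the softmax posterior. Prentice and Pyke [9] showed that the class-conditional likelihood with an unrestricted input distribution returns the logistic regression slopes. This anticipates the full-batch case of Corollary 1.

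**Losses on several observations.** Multi-observation losses were studied in property elicitation [10]. The argument we use for the properness of mini-batch GenCE is the one for ranking-based noise-contrastive estimation [11]. Our training objectives are U-statistics of growing order, whose asymptotic normality is studied in [12]. Efficiency as a function of batch size is studied for the Cox loss in [13]. Our lower bound ranges over all regular proper losses, and allows their variance to be exponentially large.

**Superefficiency and shrinkage.** The limiting behavior in Theorem 2 is that of Hodges' estimator [14, Ch. 8]. The behavior in Theorem 3 is Stein shrinkage toward a restricted estimator [15, 16]. Our weights are related to the classical expression of Bayes rules through the marginal density [17]. What is new is that exactly proper convex losses produce these behaviors, and that a threshold determines when they can.

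## 3 Methodology

### 3.1 Problem Formulation

Let $\mathcal A=\mathcal X\times\{1,\dots,K\}$ be finite, and put $m=|\mathcal A|-1$. We observe $n$ independent examples $a_i=(x_i,y_i)$ from a distribution $P$ of full support. Their count vector is $N$, and $\hat P=N/n$. We write $\mathrm{Mult}(t;B,Q)$ for the probability of the count vector $t$ in $B$ draws from $Q$.

A classifier is a table of logits $z\in\mathbb R^{|\mathcal X|(K-1)}$, with class $K$ as reference. Its log loss is $\ell(z;a)=-\log p_z(y|x)$, and $\ell(z;Q)=\sum_aQ_a\ell(z;a)$. The posterior of $Q$ has logits $z(Q)_{x,k}=\log(Q_{x,k}/Q_{x,K})$.

We fix a discriminative model $\{z_\theta:\theta\in\Theta\subset\mathbb R^d\}$ and a generative model $\mathcal G=\{P_\eta:\eta\in\Xi\}$, under the following standing assumptions.

- Both parameter sets are compact. Both parametrizations are smooth and injective, with injective differentials.
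- Each $P_\eta$ has full support, and $z(P_\eta)=z_\theta$ for some interior $\theta$.
- The true posterior satisfies $z(P)=z_{\theta^*}$ for some interior $\theta^*$.

The generative model is *right* if $P=P_{\eta^*}$ with $\eta^*$ interior, and *wrong* if $P\notin\mathcal G$.

A *batch loss* is a function $L(z;a_1,\dots,a_B)$. Its risk is $\mathcal R(z;Q)=\mathbb E_{Q^{\otimes B}}L$. It is *proper* if $z(Q)$ minimizes $\mathcal R(\cdot;Q)$ for every $Q$ of full support, and *strictly proper* if that minimizer is unique. Its *training objective* $U(z)$ is the average of $L$ over all $B$-subsets of the sample, which is the expected mini-batch loss under random shuffling. Symmetrizing $L$ changes neither $\mathcal R$ nor $U$. We therefore write $L(z;t)$, where $t$ is the count vector of the batch.

### 3.2 The Two Benchmarks

Let $\theta(Q)$ minimize $\ell(z_\theta;Q)$, let $\eta(Q)$ maximize $\langle Q,\log P_\eta\rangle$, and put $\theta_{\rm gen}(Q)=\theta(P_{\eta(Q)})$. The CE estimator is $\theta(\hat P)$ and the generative estimator is $\theta_{\rm gen}(\hat P)$. By compactness and the implicit function theorem, $\theta(\cdot)$ is smooth near $P$. So is $\eta(\cdot)$ when the generative model is right.

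For an estimator with excess risk $\mathcal E_n=\ell(z_{\hat\theta};P)-\min_\theta\ell(z_\theta;P)$, define
$$\operatorname{cost}(\hat\theta)=\lim_{A\to\infty}\liminf_{n\to\infty}\mathbb E\min\{2n\mathcal E_n,A\}.$$
Ratios of costs are asymptotic ratios of required sample sizes. In all our upper bounds, $2n\mathcal E_n$ converges in law and the cost is the mean of the limit.

Let $I=\nabla_\theta^2\ell(z_{\theta^*};P)$. The CE estimator has influence function $\psi(a)=-I^{-1}\nabla_\theta\ell(z_{\theta^*};a)$, with covariance $I^{-1}$, so its cost is $d$.

When the generative model is right, let $\Pi$ be the $L^2(P)$ projection onto the span of its scores. By the delta method, the generative estimator has influence function $\Pi\psi$. Its cost is
$$d_{\rm gen}=d-\operatorname{tr}\Gamma,\qquad \Gamma=I^{1/2}\operatorname{Cov}(\psi-\Pi\psi)I^{1/2},\qquad 0\preceq\Gamma\preceq \mathrm{Id}.$$
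We write $\Gamma_\eta$ for this matrix computed at $P_\eta$.

### 3.3 Leave-One-Out Cross-Entropy

Put $b=B-1$, and let $t_{-i}$ be the count vector of the batch without example $i$. For a positive function $g$, define
$$L_g(z;a_1,\dots,a_B)=\frac1B\sum_{i=1}^B g(t_{-i})\,\ell(z;a_i).\tag{1}$$

**Lemma 1.** *The loss $L_g$ is strictly proper and convex in $z$. Its training objective is a positive multiple of $\ell(z;\bar Q)$, where*
$$\bar Q=\frac{\mathbb E[g(t)(N-t)]}{(n-b)\,\mathbb E[g(t)]}\tag{2}$$
*and $t$ is the count vector of a uniformly random $b$-subset of the sample.*

*Proof.* By independence, $\mathcal R(z;Q)=(\mathbb E_Qg)\,\ell(z;Q)$. Convexity is inherited from $\ell$. For (2), choose the $b$ other examples first, and then average over the $n-b$ remaining choices of the scored example. ∎

Our main choice divides by the generative likelihood of the rest of the batch:
$$g(t)=\frac1{\mu(t)+\lambda},\qquad \mu(t)=b^{m/2}\max_\eta\mathrm{Mult}(t;b,P_\eta).\tag{3}$$
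The weights do not depend on $z$, and the architecture is unchanged.

**Why it works.** Formula (2) deletes $b$ examples, with probability proportional to $g$, and trains on the rest. The weight (3) favors subsets that fit the generative model badly. A subset of size $b\gg\sqrt n$ can absorb the sample's entire deviation from that model. What remains looks like the generative fit.

## 4 Theoretical Analysis

### 4.1 Regular losses

The loss, the batch size $B$ and the number $\Lambda\ge e$ may all depend on $n$.

**Definition 1 (Regularity).** A sequence of batch losses is *$\Lambda$-regular at $P$* if there are constants $\varepsilon,\kappa>0$ such that the following holds after multiplying each loss by a positive number. Each $L(\cdot;t)$ extends holomorphically to the complex ball $|z-z(P)|<\varepsilon$. With $M(t)$ the supremum of $|L(z;t)-L(z(P);t)|$ on that ball,
$$\nabla^2\mathcal R(z(P);P)\succeq\mathrm{Id},\qquad \mathbb E_PM\le\kappa,\qquad \mathbb E_PM^2\le\kappa\Lambda .$$

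The definition requires neither convexity in $z$ nor smoothness in $t$. The number $\Lambda$ bounds the variance of a stochastic gradient in units of curvature. For CE and the Brier loss one can take $\Lambda=e$. Throughout, $\omega=B\min\{B,\log\Lambda\}/n$.

### 4.2 The threshold

**Theorem 1 (No gain below the threshold).** *Let the losses be proper and $\Lambda$-regular at $P$, with $\omega\to0$. Then every sequence of minimizers, or of stationary points, of $\theta\mapsto U(z_\theta)$ has cost at least $d$.*

*Proof.* See Appendix A.1. ∎

Following [4], call the true posterior $q$ *complete* if the functions $q(k|\cdot)$ are linearly independent.

**Corollary 1 (GenCE).** *If the posterior is complete, the conclusion of Theorem 1 holds for GenCE with any batch sizes $2\le B\le n$.*

*Proof.* See Appendix A.2. ∎

**Theorem 2 (Full gain above the threshold).** *Let $B\le n/2$ and $\omega\to\infty$. Use the weights (3) with $\lambda=\max\{1/\Lambda,e^{-\sqrt n}\}$. The loss (1) is strictly proper, convex in the logits, and $\Lambda$-regular at every $P$ of full support. Any minimizer $\hat\theta$ of its training objective satisfies:*

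1. *If the generative model is right, then $\hat\theta=\theta_{\rm gen}(\hat P)+o_P(n^{-1/2})$, and the cost is $d_{\rm gen}$.*
2. *If it is wrong, then $\hat\theta=\theta(\hat P)+o_P(n^{-1/2})$, and the cost is $d$.*

*Proof.* See Appendix A.3. ∎

The restriction $B\le n/2$ loses nothing. For a larger batch, average the loss over its sub-batches of size $\lfloor n/2\rfloor$. This preserves $\mathcal R$, $U$ and, by Jensen's inequality, the bounds on $M$. The two theorems therefore match:

| Second moment $\Lambda$ | No gain | Full gain |
|---|---|---|
| unrestricted | $B\ll\sqrt n$ | $B\gg\sqrt n$ |
| $\exp(n^\alpha)$, $0<\alpha<1/2$ | $B\ll n^{1-\alpha}$ | $B\gg n^{1-\alpha}$ |
| $n^C$ | $B\ll n/\log n$ | $B\gg n/\log n$ |

### 4.3 Dominating cross-entropy

Theorem 2 holds at each fixed $P$. Like Hodges' estimator, it may pay for its gain at nearby distributions. A different weight avoids this.

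Take $B=n$ and $\tau=t/(n-1)$. Define
$$T(\tau)=2n\big[\ell(z_{\theta_{\rm gen}(\tau)};\tau)-\ell(z_{\theta(\tau)};\tau)\big],\qquad g(t)=(1+T(\tau))^{\gamma(\tau)/2}.\tag{4}$$
Here $\gamma(\tau)=(\operatorname{tr}\Gamma_{\eta(\tau)}^2-2)_+$ if $\operatorname{dist}(\tau,\mathcal G)\le n^{-1/4}$, and $\gamma(\tau)=0$ otherwise. The statistic $T$ measures how much worse the generative classifier fits the other labels than the best discriminative one.

**Theorem 3 (Domination).** *The loss (1) with weights (4) is strictly proper and convex in the logits. Whether the generative model is right or wrong, it is regular with $\Lambda=e$, so that $\omega=1$. If the model is wrong, its minimizer has cost $d$. If the model is right, then:*

1. *The cost at $P$ is at most $3d_{\rm gen}+5$.*
2. *Along every sequence of distributions $P_n=P+h/\sqrt n+o(n^{-1/2})$, with sampling and excess risk taken under $P_n$, the cost is at most $d$, which is the cost of CE. If $d>2d_{\rm gen}+2$, the inequality is strict for every $h$.*

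*Proof.* See Appendix A.4. ∎

## 5 Worked Examples

### 5.1 Naive Bayes and logistic regression

Consider the pair of models in [2], with $d-1$ features in $\{\pm1\}$. Suppose the label is uniform, and each feature independently agrees with it with probability $3/4$.

The naive Bayes frequencies are asymptotically independent with bounded variances. Each slope depends on two of them, and the intercept is a sum of one term for each. Hence $\operatorname{tr}\operatorname{Cov}(\Pi\psi)\le Cd$. Also,
$$\operatorname{tr}I=d\,\mathbb E[q(1-q)]\le d\,\mathbb E\sqrt{q(1-q)}=\tfrac d2(\sqrt3/2)^{d-1}.$$
So $d_{\rm gen}\le C'd^2(\sqrt3/2)^d$.

Every regular proper loss below the threshold has cost at least $d$. The loss of Theorem 3 has cost bounded independently of $d$, and the loss of Theorem 2 has exponentially small cost.

### 5.2 Gaussian classes

The construction extends to continuous inputs. Partition the input space by a finite grid. Compute the weights (3) from the counts of (cell, label) pairs, using the generative model induced on those pairs. Compute the cross-entropies from the raw inputs.

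**Corollary 2 (Efron's gap).** *Let the generative model consist of two Gaussian classes with a common nonsingular covariance, with parameters in a compact set, and suppose it is right. For every $\delta>0$ there is a grid such that logistic regression, trained with the loss of Theorem 2, has cost at most $d_{\rm gen}+\delta$. Here $d_{\rm gen}$ is the cost of linear discriminant analysis.*

*Proof.* See Appendix A.5. ∎

The risk of this loss is still a positive multiple of the CE risk under every distribution, so it remains strictly proper.

## 6 Conclusion

Strict properness and generative efficiency are compatible, but combining them takes large batches. Below the threshold, properness and regularity force the estimator to be asymptotically linear and unbiased, and CE is optimal. Above it, a reweighted cross-entropy reproduces the generative classifier whenever the generative model holds.

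**Limitations and future directions.** The results are first-order asymptotics for a fixed, well-specified discriminative model. They do not contradict the experiments in [4], which concern overparametrized networks, and we report no experiments of our own. Theorem 1 needs a finite input space and Definition 1. Our losses must be given a generative family. Extending Theorem 1 to continuous inputs remains open, as does finding the best cost when $\omega$ is of constant order.

## A Technical Appendices

In Lemmas 2 and 3 we fix $A$ and consider deterministic count vectors with $|\hat P-P|\le A/\sqrt n$. This event has probability arbitrarily close to one for large $A$. All estimates are uniform over these vectors. The positive constants $c,C$ do not depend on $n$, $B$ or $\Lambda$.

### A.1 Proof of Theorem 1

Put $z^*=z(P)$, $\hat z=z(\hat P)$ and $H=\nabla^2\mathcal R(z^*;P)$. The main step shows that $U$ is locally a quadratic centered at the empirical logits.

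**Lemma 2.** *Under the hypotheses of Theorem 1, for real $z$ with $|z-z^*|\le\varepsilon/2$,*
$$\nabla U(\hat z)=O\big(\sqrt{\omega/n}\big),\qquad \nabla^2U(z)=H+O\big(\sqrt\omega+|z-z^*|\big).$$

*Proof.* Since $B/n\le\omega$, we may assume $B\le n/2$. By Cauchy's estimates, the first three derivatives of $L(\cdot;t)$ are bounded by $CM(t)$ on the complex ball of radius $\varepsilon/2$. Write $\hat{\mathbb E}$ for expectation over $t\sim\mathrm{Mult}(B,\hat P)$, and put $u=t-B\hat P$.

**Step 1 (change of measure).** We claim that
$$\hat{\mathbb E}M=O(1),\qquad \hat{\mathbb E}[M(1+|u|)]=O(\sqrt{n\omega}),\qquad \hat{\mathbb E}\nabla^2L(z^*;t)=H+O(\sqrt\omega).\tag{5}$$
Let $v=t-BP$ and $Y=(|v|+\sqrt B)/\sqrt n$. The log likelihood ratio of $\mathrm{Mult}(B,\hat P)$ to $\mathrm{Mult}(B,P)$ is
$$\langle v,\log(\hat P/P)\rangle-B\,\mathrm{KL}(P\|\hat P),$$
which is at most $CY$ in absolute value. Also $1+|u|\le C\sqrt n\,Y$. So (5) follows once we show
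$$\mathbb E_P[MYe^{CY}]=O(\sqrt\omega).$$

On the event $|v|\le C_0\sqrt{n\omega}$ we have $Y=O(\sqrt\omega)$, and $\mathbb E_PM\le\kappa$ gives the bound. If $B\le\log\Lambda$, then $\sqrt{n\omega}=B$, and this event is certain for $C_0\ge2$.

Otherwise $n\omega=B\log\Lambda$. By Hoeffding's inequality, $\mathbb E_Pe^{2c|v|^2/B}\le C$ for some $c$. Choose $C_0^2\ge1/c$, so that $\Lambda\le e^{c|v|^2/B}$ on the complementary event. By Cauchy–Schwarz, that event contributes at most
$$\Big(\kappa\,\mathbb E_P\big[Y^2e^{2CY+c|v|^2/B}\big]\Big)^{1/2}=O\big(\sqrt{B/n}\big),$$
because $Y=\sqrt{B/n}\,(1+|v|/\sqrt B)$. This proves (5).

**Step 2 (sampling without replacement).** We use Fourier inversion, in the manner of [18]. The counts of a random $B$-subset have the law of $t$ given $t+R=N$, where $t\sim\mathrm{Mult}(B,\hat P)$ and $R\sim\mathrm{Mult}(n-B,\hat P)$ are independent. Thus
$$U(z)=\hat{\mathbb E}[f(t)L(z;t)],\qquad f(t)=\frac{\Pr(R=N-t)}{\mathrm{Mult}(N;n,\hat P)}.$$

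Let $\phi$ range over $[-\pi,\pi]^m\times\{0\}$, and put $\chi(\phi)=\sum_a\hat P_ae^{i(\phi_a-\langle\phi,\hat P\rangle)}$. Inversion gives
$$f(t)=\int e^{i\langle\phi,u\rangle}\,d\nu,\qquad d\nu=\frac{\chi(\phi)^{n-B}\,d\phi}{(2\pi)^m\,\mathrm{Mult}(N;n,\hat P)}.$$
Stirling's formula gives $\mathrm{Mult}(N;n,\hat P)\ge cn^{-m/2}$. Moreover $|\chi|\le e^{-c|\phi|^2}$, and $|\operatorname{Im}\chi|\le C|\phi|^3$ by centering. Consequently
$$\int|\phi|^j\,d|\nu|=O(n^{-j/2}),\qquad \int\phi\,d\nu=O(1/n).\tag{6}$$
For the second estimate, the real part of $\chi^{n-B}$ is even and contributes nothing. Its imaginary part is at most $Cn|\phi|^3e^{-cn|\phi|^2}$ in absolute value.

By (6), $|f(t)-\int d\nu|\le C|u|/\sqrt n$. Since $\hat{\mathbb E}f=1$, it follows that
$$|f(t)-1|\le C(|u|+\sqrt B)/\sqrt n .$$
Then (5) gives $\hat{\mathbb E}[M|f-1|]=O(\sqrt\omega)$. Together with (5) and the bound on third derivatives, this proves the Hessian estimate.

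**Step 3 (properness at complex tilts).** For real $w\in\mathbb R^{\mathcal A}$, the distribution proportional to $\hat P_ae^{w_a}$ has logits $\hat z+Dw$, where $(Dw)_{x,k}=w_{x,k}-w_{x,K}$. The first-order condition for properness at this distribution is
$$\hat{\mathbb E}\big[e^{\langle w,u\rangle}\nabla L(\hat z+Dw;t)\big]=0 .$$
The left side is holomorphic in $w$ on a complex ball of some fixed radius $\delta$, and it vanishes at the real points of that ball. It therefore vanishes at $w=i\phi$ for $|\phi|<\delta$. Subtracting this identity and expanding,
$$\begin{aligned}\hat{\mathbb E}\big[e^{i\langle\phi,u\rangle}\nabla L(\hat z;t)\big]&=\hat{\mathbb E}\big[e^{i\langle\phi,u\rangle}\big(\nabla L(\hat z;t)-\nabla L(\hat z+iD\phi;t)\big)\big]\\&=-i\,\hat{\mathbb E}[\nabla^2L(\hat z;t)]\,D\phi+O\big(|\phi|^2\,\hat{\mathbb E}[M(1+|u|)]\big).\end{aligned}$$
For $|\phi|\ge\delta$ the final estimate holds trivially, because the left side and the linear term are both $O(\hat{\mathbb E}M)$. Integrating against $\nu$, and using (5) and (6), gives $\nabla U(\hat z)=O(\sqrt{n\omega}/n)$. ∎

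*Proof of Theorem 1.* Suppose the cost is finite. Choose a subsequence $n_j$ with
$$\mathbb E\min\{2n_j\mathcal E_{n_j},j\}\le\operatorname{cost}(\hat\theta)+1/j.$$
Along it $\hat\theta$ is consistent, so it is an interior stationary point with probability tending to one. Since $\mathrm{Id}\preceq H\preceq C\,\mathrm{Id}$, we may pass to a further subsequence along which $H$ converges. We denote the limit by $H$ as well.

Let $Z$ be the Jacobian of $z_\theta$ at $\theta^*$. By Lemma 2, stationarity reads
$$(Z+o_P(1))^\top\Big[(H+o_P(1))(z_{\hat\theta}-\hat z)+o_P(n^{-1/2})\Big]=0 .$$
Substituting $z_{\hat\theta}-z^*=(Z+o_P(1))(\hat\theta-\theta^*)$ yields
$$\hat\theta-\theta^*=\Omega_H(\hat z-z^*)+o_P(n^{-1/2}),\qquad \Omega_H=(Z^\top HZ)^{-1}Z^\top H .$$

Now $\sqrt n(\hat z-z^*)\Rightarrow\mathcal N(0,F^{-1})$, where $F=\nabla_z^2\ell(z^*;P)$ and $Z^\top FZ=I$. The matrix $V=\Omega_H-\Omega_F$ satisfies $VZ=0$, so $VF^{-1}\Omega_F^\top=VZI^{-1}=0$. The limiting covariance of $\sqrt n(\hat\theta-\theta^*)$ is therefore
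$$I^{-1}+VF^{-1}V^\top\succeq I^{-1}.$$
Hence the limit law of $2n\mathcal E_n$ has mean at least $d$. By the choice of subsequence, that mean is at most the cost. ∎

### A.2 Proof of Corollary 1

Up to an additive constant, mini-batch GenCE is $G(z;t/B)$, where
$$G(z;\tau)=\ell(z;\tau)+\sum_k\tau(y=k)\log\sum_x\tau(x)\,p_z(k|x).$$
This function is smooth in $\tau$. It is holomorphic and uniformly bounded on a fixed complex ball around $z^*$, since $\operatorname{Re}p_z(k|x)\ge c$ there.

**Properness.** Condition on $y_1=k$ and on the inputs of the batch listed in random order. The position $j$ of example 1 then has probability proportional to $q(k|x_j)$. Up to a constant, the risk is the expected log loss of guessing this position with probabilities proportional to $p_z(k|x_j)$. So the loss is proper, as in [11].

**Curvature.** Let $v_k(x)$ be the derivative of $\log p_z(k|x)$ at $z^*$ in a given direction. The second derivative of the risk in that direction is the expected conditional variance of $v_k(x_j)$ over the position $j$. For $B\ge2$, it vanishes only if every $v_k$ is constant. Since $\sum_kq(k|x)v_k(x)=0$, completeness then forces $v=0$.

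As $B\to\infty$, the second derivative tends to $\sum_kP(y=k)\operatorname{Var}(v_k\mid y=k)$. This is the Hessian form of $G(\cdot;P)$, and it is positive definite for the same reason. Thus GenCE is regular with $\Lambda=e$, and Theorem 1 covers $B=o(n)$.

**Large batches.** Suppose $B\ge cn$. The batch frequencies have mean $\hat P$ and variance $O(1/n)$. Taylor expansion in $\tau$ gives
$$\nabla^jU(z)=\nabla^jG(z;\hat P)+O(1/n),\qquad j=1,2.$$
Also $\nabla G(\hat z;\hat P)=0$, because $G(\cdot;\hat P)$ is a limit of proper risks. The proof of Theorem 1 now applies with $H=\nabla^2G(z^*;P)$. Every subsequence has a further subsequence with either $B=o(n)$ or $B\ge cn$, which completes the proof. ∎

### A.3 Proof of Theorem 2

The hypotheses imply
$$b\gg\sqrt n,\qquad n/b\ll\log(1/\lambda)\ll b,\qquad r:=n-b\ge n/2.\tag{7}$$

**Lemma 3.** *If the generative model is right, then $\bar Q=P_{\eta(\hat P)}+o(n^{-1/2})$. If it is wrong, then $\bar Q=\hat P+o(n^{-1/2})$.*

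*Proof.* Suppose first that $P\notin\mathcal G$. For $t/b$ in a small fixed neighborhood of $P$,
$$\mu(t)\le b^{m/2}\exp\Big(-b\min_\eta\mathrm{KL}(t/b\,\|\,P_\eta)\Big)\le Ce^{-cb}.$$
By (7), $|1-\lambda g(t)|\le Ce^{-c'b}$ there. Hoeffding's inequality for sampling without replacement shows that $t/b$ lies in this neighborhood except with probability $Ce^{-cb}$. Since $0<\lambda g\le1$ everywhere and $\mathbb E(N-t)=r\hat P$, formula (2) gives $\bar Q=\hat P+O(e^{-c''b})$.

Now suppose the model is right. Put $\tilde\eta=\eta(\hat P)$ and $\tilde P=P_{\tilde\eta}$, so that $\tilde P-P=O(n^{-1/2})$.

**Step 1 (the retained counts).** Let $R=N-t$. Choose an integer vector $R_0=r\tilde P+O(1)$ whose entries sum to $r$. Then $v=R-R_0$ lies in the lattice of integer vectors with sum zero.

The probability of $t$ is proportional to $\prod_a1/(t_a!R_a!)$, and hence to $\mathrm{Mult}(t;b,\tilde P)\,\mathrm{Mult}(R;r,\tilde P)$. So (2) becomes
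$$r\bar Q=R_0+\frac{\sum_v v\,w(v)}{\sum_v w(v)},\qquad w(v)=\frac{\mathrm{Mult}(R;r,\tilde P)}{\mathrm{Mult}(R_0;r,\tilde P)}\;e^{-\Phi(t)}\;\frac{\mu(t)}{\mu(t)+\lambda}.\tag{8}$$
Here $\Phi(t)=\max_\eta\langle t,\log P_\eta-\log\tilde P\rangle$, and $w=0$ unless $0\le R\le N$.

Let $S$ be the matrix whose columns are the scores $\nabla_\eta\log P_{\tilde\eta}(a)$. The likelihood equation gives $SN=0$, and also $S\tilde P=0$. Therefore $St=-Sv+O(1)$. Introduce the norm
$$\|v\|^2=|v|^2/n+|Sv|^2/b .$$

**Step 2 (a global bound).** We claim that $w(v)\le Ce^{-c\|v\|^2}$.

The first factor of $w$ is a product of ratios of Poisson probabilities with means $r\tilde P_a$. Each Poisson log probability has first difference $O(1/n)$ at $R_{0,a}$. Its second difference at $1\le j\le n$ is $-\log(1+1/j)\le-1/(n+1)$. So this factor is at most $Ce^{-c|v|^2/n}$.

For the second factor, Taylor's theorem gives $\Phi(t)\ge\langle\delta,St\rangle-Cb|\delta|^2$ for all $\delta$ in a fixed ball. The vector $St/b$ is bounded, so we may take $\delta=cSt/b$ with $c$ small. This yields $\Phi(t)\ge c'|Sv|^2/b-C$. The third factor is at most one, and the claim follows.

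**Step 3 (local symmetry).** Fix $A'$ and suppose $\|v\|\le A'$. Then $t=b\tilde P+O(\sqrt n)$. By (7), $t/b\to P$, and $0\le R\le N$ for large $n$. We evaluate the three factors uniformly on this set.

The Poisson second differences now equal $-(1+o(1))/(r\tilde P_a)$. So the first factor is
$$\exp\Big(-\sum_a\frac{v_a^2}{2r\tilde P_a}+o(1)\Big).$$

Both $\tilde\eta$ and $\eta(t/b)$ tend to $\eta^*$. On the segment between them, the Hessian of $\langle t/b,\log P_\eta\rangle$ is $-J+o(1)$, where $J\succ0$ is the Fisher information at $\eta^*$. Its gradient is $St/b$ at $\tilde\eta$ and zero at $\eta(t/b)$. Hence
$$\Phi(t)=\frac{(Sv)^\top J^{-1}(Sv)}{2b}+o(1).$$

Finally, Stirling's formula and (7) give
$$\mu(t)\ge c\,e^{-b\,\mathrm{KL}(t/b\|\tilde P)}\ge c\,e^{-Cn/b}\gg\lambda ,$$
so the third factor tends to one. We conclude that $w(-v)=w(v)+o(1)$ uniformly on $\|v\|\le A'$, and that $w\ge c$ on $\|v\|\le1$.

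**Step 4 (summation).** Let $\#(s)$ be the number of lattice points with $\|v\|\le s$. In any $m$-dimensional norm, a ball of radius $s$ is covered by at most $(4s+1)^m$ balls of radius $1/2$. Each small ball contains at most $\#(1)$ lattice points, as one sees by subtracting one of its lattice points from the others. So $\#(s)\le(4s+1)^m\#(1)$.

The denominator in (8) is at least $c\,\#(1)$. In the numerator, pairing $v$ with $-v$ shows that the terms with $\|v\|\le A'$ sum to $o(\sqrt n)\,\#(1)$. By Step 2, the other terms contribute at most
$$C\sqrt n\,\#(1)\sum_{j\ge\lfloor A'\rfloor}(j+1)^{m+1}e^{-cj^2}.$$
Letting $n\to\infty$ and then $A'\to\infty$ gives $r\bar Q=R_0+o(\sqrt n)$, as required. ∎

*Proof of Theorem 2.* Lemma 1 gives strict properness, convexity and $\hat\theta=\theta(\bar Q)$. Lemma 3 and the smoothness of $\theta(\cdot)$ give both expansions.

It remains to check regularity. If every $t_a\ge bP_a/2$, then $\mu(t)\le C$ by Stirling's formula. Hence $\mathbb E_Pg\ge c$. Divide the loss by $\mathbb E_Pg$, so that its risk becomes $\ell(z;P)$, whose Hessian is fixed and positive definite. After a further constant rescaling,
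$$M\le \frac{C}{\mathbb E_Pg}\cdot\frac1B\sum_ig(t_{-i}).$$
Thus $\mathbb E_PM\le C$ and $M\le C/\lambda$. It follows that $\mathbb E_PM^2\le C/\lambda\le C\Lambda$. ∎

### A.4 Proof of Theorem 3

Lemma 1 gives strict properness and convexity. It also gives $\hat\theta=\theta(\bar Q)$, with $\bar Q_a\propto\hat P_a\,g(N-e_a)$ and $e_a$ the unit vector at $a$.

**Regularity and the wrong model.** We always have $1\le g\le(Cn)^{d/2}$. If the model is right, then $T(\tau)\le Cn|\tau-P|^2$, so $\mathbb E_Pg^2=O(1)$. If it is wrong, then $g=1$ outside an event of exponentially small probability, and again $\mathbb E_Pg^2=O(1)$. This proves regularity. In the second case $\bar Q=\hat P$ with probability tending to one, so the cost is $d$.

**The limit estimator.** Suppose the model is right, and sample from $P_n$. Choose coordinates in which $I=\mathrm{Id}$. Put
$$\psi^\perp=\psi-\Pi\psi,\qquad \Delta(\tau)=\theta(\tau)-\theta_{\rm gen}(\tau),\qquad W_n=\sqrt n\,\Delta(\hat P),\qquad \gamma=(\operatorname{tr}\Gamma^2-2)_+ .$$
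Near $P$, Taylor's formula gives $T=n\Delta^\top\bar I\Delta$, with $\bar I(\tau)$ smooth and $\bar I(P)=\mathrm{Id}$.

Replacing $\hat P$ by $(N-e_a)/(n-1)$ changes $\Delta$ by $-\psi^\perp(a)/n+o_P(1/n)$. It changes $\bar I$ and $\gamma(\cdot)$ by $O_P(1/n)$, since the cutoff in (4) is inactive with probability tending to one. So it changes $\log g$ by
$$-\frac{\gamma\,W_n^\top\psi^\perp(a)}{\sqrt n\,(1+|W_n|^2)}+o_P(n^{-1/2}).$$
We have $\mathbb E\psi^\perp=0$ and $\mathbb E[\psi\,\psi^{\perp\top}]=\Gamma$. The delta method then gives
$$\sqrt n\big(\hat\theta-\theta(P_n)\big)\Rightarrow X-\frac{\gamma\,\Gamma W}{1+|W|^2}.$$
Here $(X,W)$ is jointly Gaussian, and $X\sim\mathcal N(0,\mathrm{Id})$ is the limit for CE. Moreover $\operatorname{Cov}W=\operatorname{Cov}(X,W)=\Gamma$ and $\mathbb EW=\sum_ah_a\psi^\perp(a)$.

**Its cost.** By Gaussian integration by parts [15], the mean squared norm of the limit is
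$$d-\mathbb E\left[\frac{2\gamma\operatorname{tr}\Gamma^2}{1+|W|^2}-\frac{(4\gamma+\gamma^2)|\Gamma W|^2}{(1+|W|^2)^2}\right]\le d-\gamma^2\,\mathbb E\frac1{1+|W|^2}.$$
The inequality uses $|\Gamma W|\le|W|$ and the definition of $\gamma$. Since
$$\operatorname{tr}\Gamma^2\ge2\operatorname{tr}\Gamma-d=d-2d_{\rm gen},$$
part 2 follows.

When $h=0$, we have $\mathbb E|W|^2=\operatorname{tr}\Gamma$. Jensen's inequality then bounds the cost by
$$d-\frac{\gamma^2}{1+\operatorname{tr}\Gamma}\le d-2\gamma+1+\operatorname{tr}\Gamma\le 3d_{\rm gen}+5,$$
where the last step uses $\gamma\ge d-2d_{\rm gen}-2$. This is part 1. ∎

### A.5 Proof of Corollary 2

Take a product grid with at least two cut points on each axis, and let $a$ denote the (cell, label) pair. The induced model is smooth and injective, with injective differential. Indeed, two values of a normal distribution function determine its mean and variance smoothly. Given the marginals, a bivariate orthant probability has a strictly positive derivative in the correlation. Lemma 3 does not involve the discriminative model, so it applies to the induced model.

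As in Lemma 1, the training objective is proportional to
$$\frac1n\sum_i\frac{\bar Q_{a_i}}{\hat P_{a_i}}\,\ell(z_\theta;x_i,y_i).$$
It is convex in $\theta$, and its weights are $1+O_P(n^{-1/2})$. Its Hessian tends to $I$ on shrinking neighborhoods of $\theta^*$. Its gradient at $\theta^*$ is
$$-I\Big[\frac1n\sum_i\psi(x_i,y_i)+\sum_a(\bar Q_a-\hat P_a)\,\mathbb E[\psi\mid a]\Big]+o_P(n^{-1/2}).$$

We use the following lemma from [19]. If convex random functions of $s$ equal $\frac12s^\top Is+\xi_n^\top s+o_P(1)$ pointwise, with $I\succ0$ and $\xi_n$ tight, then their minimizers equal $-I^{-1}\xi_n+o_P(1)$. Apply it with $s=\sqrt n(\theta-\theta^*)$. Together with Lemma 3, it shows that $\hat\theta$ has influence function
$$\psi-\mathbb E[\psi\mid a]+\Pi_{\rm grid}\psi .$$
Here $\Pi_{\rm grid}$ projects onto the span of the induced model's scores, which are the conditional expectations of the Gaussian scores given $a$.

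Now refine the grid along a nested sequence that generates the Borel sets. By martingale convergence, $\mathbb E[\psi\mid a]\to\psi$ and the induced scores tend to the Gaussian scores, both in $L^2(P)$. The Gaussian scores are linearly independent, so $\Pi_{\rm grid}\psi\to\Pi\psi$. The influence function therefore tends to $\Pi\psi$, and the cost tends to $d_{\rm gen}$. ∎
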